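\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\dom}{\mathop{\rm dom}\nolimits}
\newcommand{\inte}{\mathop{\rm int}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\xb}{\bar{x}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Optimal Worst-Case Time for Testing Epsilon-Subgradients of Multivariate Convex PLQ Functions Stored in Nested Sorted Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a univariate convex piecewise linear-quadratic (PLQ) function stored as a sorted array of $n$ pieces, Kumar and Lucet compute the $\epsilon$-subdifferential at a point in $O(\log n)$ time without preprocessing. We determine what becomes of that bound in each fixed dimension $d\ge2$, when the function is stored in nested sorted arrays of length at most $n$ (a slab decomposition) and there is again no preprocessing. The function can still be evaluated in $O(\log n)$ time, but testing one $\epsilon$-subgradient, or computing one value of the conjugate, takes $\Theta\big((\log n)^d/(\log\log n)^{d-2}\big)$ time. The lower bound counts only accesses to the input and holds for randomized algorithms. The matching algorithm is deterministic, uses exact real arithmetic, and is asymptotically faster than nested dichotomic search when $d\ge3$.
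\end{abstract}

\section{Introduction}

A point $\xb$ minimizes a convex function $f$ to within $\epsilon$ exactly when $0\in\partial_\epsilon f(\xb)$. Deciding whether a given vector is an $\epsilon$-subgradient is thus the most basic question about $\partial_\epsilon f(\xb)$, and it underlies the stopping rules of nonsmooth optimization~\cite{HUL93}.

Computational convex analysis answers such questions exactly for piecewise linear-quadratic (PLQ) functions~\cite{LBT09,Luc10}. In one variable, Bajaj, Hare and Lucet~\cite{BHL17} obtain $\partial_\epsilon f(\xb)$ in linear time from the conjugate $f^*$. Kumar and Lucet~\cite{KL18} observed that $f^*$ need not be built. The sorted array that stores $f$ also sorts the pieces of $f^*$, so a dichotomic search in the input takes $O(\log n)$ time. They leave functions of two variables for future work. For those, the whole conjugate can be built in linear time~\cite{HL18}.

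We ask how far the idea of searching directly in the input can be carried. We store $f$ in nested sorted arrays of length at most $n$, with one level per variable. This is the slab decomposition of Dobkin and Lipton~\cite{DL76}. It can represent every convex PLQ function whose domain has nonempty interior, and it gives $f(x)$ in $O(\log n)$ time. For $d=1$ it is the usual PLQ matrix. We prove that in this format, without preprocessing and for each fixed $d\ge2$, the worst-case cost of testing an $\epsilon$-subgradient is of order
\[
\Phi(n)=\frac{(\log n)^d}{(\log\log n)^{d-2}}
\]
(Theorem~\ref{t:main}). Logarithmic time is therefore lost as soon as there are two variables. Nested dichotomic search, which takes $O(\log^d n)$ time, is optimal for $d=2$ and for no larger $d$.

The closest earlier results that we know concern two nested searches. Dobkin and Kirkpatrick~\cite{DK83} answer intersection queries on three-dimensional polyhedra cut into slabs in $O(\log^2n)$ time. Lower bounds of order $\log^2 n$ were proved by Kirkpatrick and Snoeyink~\cite{KS95} for certain fixed points of piecewise-defined functions, and by Etessami et al.~\cite{EPRY20} for Tarski fixed points in the plane. We know of no earlier superlogarithmic lower bound for the present problem. The format matters: after a preprocessing step that reads the whole input, the conjugate of a bivariate convex piecewise linear function can be evaluated in logarithmic time~\cite{DK90}.

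Several of our tools are classical. The algorithm combines recursion on hyperplanes~\cite{Meg84}, batched and weighted comparisons from parametric search~\cite{Meg83,Col87}, and cuts through centerpoints (see~\cite{HJ21}). The hard functions are nested-cube functions in the manner of Nemirovski and Yudin~\cite{NY83}, and one step of their analysis is the string-guessing argument of~\cite{BGP17}. The main new ingredient is a way of storing these functions. It hides about $\Phi(n)/\log n$ bits of the minimizer, far more than the $O(\log n)$ bits needed to name a piece, and each of those bits costs a binary search.

Section~\ref{s:prel} defines the data structure and Section~\ref{s:alg} gives the algorithm. Section~\ref{s:low} proves the lower bound for matrices with many repeated pieces, and Section~\ref{s:ext} removes the repetitions. Section~\ref{s:conc} lists the questions that remain.

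\section{Preliminaries and Notations}\label{s:prel}

The dimension $d\ge2$ is fixed, $m=d-1$, and implied constants depend only on $d$. Logarithms are in base 2. We write $e_k$ for the $k$th unit vector and $\pi_k$ for the projection on the first $k$ coordinates. For a convex $f:\R^d\to\R\cup\{+\infty\}$, $\xb\in\dom f$ and $\epsilon\ge0$, we set
\[
\partial_\epsilon f(\xb)=\{s: f(x)\ge f(\xb)+\langle s,x-\xb\rangle-\epsilon \text{ for all } x\},
\qquad f^*(s)=\sup_x\{\langle s,x\rangle-f(x)\}.
\]
These definitions give
\begin{equation}\label{e:member}
s\in\partial_\epsilon f(\xb)\iff f^*(s)+f(\xb)-\langle s,\xb\rangle\le\epsilon .
\end{equation}

A \emph{nested partition} is a rooted tree whose leaves are all at level $d$. Each node $v$ of level $k$ has a \emph{cell} $B_v\subset\R^k$, and the cell of the root is $\R^0$. If $k<d$, then $v$ owns a sorted array of \emph{walls}. These are affine functions $w_0,\dots,w_p$ on $\R^k$, with $p\ge 1$ and $w_0<\dots<w_p$ on $\inte B_v$. We allow $w_0=-\infty$ and $w_p=+\infty$. The children $v_1,\dots,v_p$ of $v$ are the \emph{rows} of the array, and
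\[
B_{v_i}=\{(y,z)\in\R^k\times\R: y\in B_v,\ w_{i-1}(y)\le z\le w_i(y)\}.
\]
Every cell is a closed polyhedron with nonempty interior.

A \emph{nested PLQ matrix} is a nested partition in which each leaf $v$ stores a polynomial $q_v$ of degree at most two. It represents $f$ if $f=q_v$ on $B_v$ for every leaf $v$, and $f=+\infty$ elsewhere. It has \emph{width} $n$ if no array has more than $n$ rows. As in~\cite{KL18}, convexity of $f$ is assumed and need not be checked.

To \emph{split} a row with finite walls into $j$ rows, we insert $j-1$ equally spaced convex combinations of its two walls and give each new row a copy of the subtree. This does not change $f$.

Running times count exact arithmetic operations, comparisons and memory accesses. Lower bounds count only \emph{probes}. A probe names a node by its address $(i_1,\dots,i_k)$. It returns the two walls of every row on the path to that node, the lengths of the arrays along the path, and the polynomial if the node is a leaf.

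A polyhedron \emph{respects} a set $H$ of hyperplanes if its interior meets none of them. For $H$ in $\R^k$, let $H'$ be the set of hyperplanes of $\R^{k-1}$ that are projections of a member of $H$ or of the intersection of two members. Then $|H'|\le|H|^2$.

\begin{fact}[\cite{DL76}]\label{f:proj}
If a cell $B\subset\R^{k-1}$ respects $H'$, then the members of $H$ that meet $\inte B\times\R$ are graphs of affine functions that are strictly ordered on $\inte B$. Consequently, for $k\le d$ and any integer $R\ge(|H|+2d)^{2^d}$, the cube $[-1,1]^k$ has a nested partition whose leaves respect $H$ and whose arrays all have exactly $R$ rows.
\end{fact}

For the second statement, add the facet hyperplanes of the cube to $H$, project repeatedly, build the arrays from the root down, and split rows as needed. The same procedure stores any convex PLQ function with full-dimensional domain, with width polynomial in the number of inequalities that describe its pieces.

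We also need the centerpoint theorem, in the following form.

\begin{fact}\label{f:center}
For a finite set of points of $\R^{d-1}$ with positive weights, some point lies in the convex hull of every subset carrying more than a fraction $1-1/d$ of the weight. Such a centerpoint can be computed in time polynomial in the number of points.
\end{fact}

Indeed, any $d$ of these subsets share a point, so Helly's theorem applies. Only the polynomially many subsets cut off by half-spaces matter, which leaves a linear program in fixed dimension.

\section{Computing $f^*(s)$}\label{s:alg}

By \eqref{e:member}, it is enough to minimize $F=f-\langle s,\cdot\rangle$. We first describe nested dichotomic search in a form that lets several searches share their work.

\begin{lemma}\label{l:dom}
If $w_0,\dots,w_p$ are the walls owned by a node $v$ of level $k$, then $w_0(\pi_kx)\le x_{k+1}\le w_p(\pi_kx)$ for all $x\in\dom f$.
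\end{lemma}

\begin{proof}
The convex set $\pi_{k+1}(\dom f)$ is the union of the cells of level $k+1$. Over $\inte B_v$ it is exactly the region between $w_0$ and $w_p$. Suppose it had a point below $w_0$. The segment joining that point to the graph of $w_0$ over $\inte B_v$ would then contain points over $\inte B_v$ and below $w_0$, a contradiction. The case of $w_p$ is symmetric.
\end{proof}

In particular, for $y\in\pi_k(\dom f)$, $k$ binary searches find a cell of level $k$ containing $y$.

The algorithm keeps the least value $\alpha$ of $F$ found so far, initially $+\infty$. A \emph{cut} is an open or closed half-space, or the empty set, that contains $\{F<\alpha\}$. It remains a cut when $\alpha$ decreases. A \emph{certificate} for a convex set $P$ is a family of at most $d+1$ cuts whose intersection misses $P$. A certificate for $\R^d$ proves that $f^*(s)=-\alpha$.

A \emph{job} of level $k$ is a node $v$ of level $k$ together with a polyhedron $P\subset B_v\times\R^{d-k}$ given by $O(1)$ constraints. Solving the job means finding a certificate for $P$.

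A job of level $d$ takes constant time. If $P$ is nonempty, we minimize the convex quadratic $q_v-\langle s,\cdot\rangle$ over $P$. If it is unbounded below, we stop with $f^*(s)=+\infty$. Otherwise it has a minimizer $y$, and we replace $\alpha$ by $\min(\alpha,F(y))$. We have $\nabla q_v(y)\in\partial f(y)$, since this holds on $\inte B_v$ and passes to the limit. Hence
\[
\{x:\langle\nabla q_v(y)-s,\,x-y\rangle<0\}
\]
is a cut, and it misses $P$ by the optimality of $y$.

For a job of level $k<d$, let $P_i^-$, $P_i$ and $P_i^+$ be the parts of $P$ where $x_{k+1}-w_i(\pi_kx)$ is negative, zero and positive. A \emph{bracket} is a pair $l<u$ with certificates for $P_l^-$ and $P_u^+$. We use three operations.
\begin{itemize}
\item \emph{Opening.} Lemma~\ref{l:dom} provides the bracket $(0,p)$.
\item \emph{Shrinking.} For $l<i<u$, the pair $(v_i,P_i)$ is a job of level $k+1$. By convexity, any certificate for $P_i$ is also one for $P_i^-$ or for $P_i^+$. We decide which in constant time, and $i$ replaces $l$ or $u$.
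\item \emph{Closing.} When $u=l+1$, we solve the job formed by $v_u$ and $P\setminus(P_l^-\cup P_u^+)$. We then have at most $3(d+1)$ cuts whose intersection misses $P$. By Helly's theorem, at most $d+1$ of them form a certificate, which we find in constant time.
\end{itemize}
Always shrinking at the middle wall solves a job of level $k$ in $O(\log^{d-k}n)$ time. This is nested dichotomic search.

To do better, call a job a \emph{fiber} if $P=\{y\}\times\R^{d-k}$. The root job is a fiber, and so are the jobs $(v_i,P_i)$ generated by a fiber. Let $r=\lceil(\log n)^\gamma\rceil$. The constant $\gamma>0$ is chosen so small that $r^d=O(\sqrt{\log n})$ and that a centerpoint of $r^{d-2}$ points is found in $O(\log n)$ time.

Algorithm~\ref{a:batch} solves up to $r^k$ fibers of level $k\le d-2$ together. A bracket is \emph{active} if $u-l>1$. When $k=d-2$, the set $P_i$ at the middle wall of an active bracket is a line $\{y'\}\times\R$. We call $y'\in\R^{d-1}$ the \emph{midpoint} of the bracket and give it weight $u-l-1$.

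\begin{algorithm}
\caption{Solving a batch of at most $r^k$ fibers of level $k$}\label{a:batch}
\begin{algorithmic}[1]
\Function{Batch}{$k$, fibers}
\State Open a bracket for each fiber
\While{some bracket is active}
 \If{$k<d-2$}
  \State Pick up to $r-1$ evenly spaced walls inside each active bracket
  \State Solve all the resulting fibers by one call to \textsc{Batch} at level $k+1$
  \State Shrink each bracket with these certificates
 \Else
  \State Compute a centerpoint $c$ of the weighted midpoints
  \State Locate $c$ and solve the fiber $\{c\}\times\R$ by dichotomic search
  \State Shrink every bracket whose line $\{y'\}\times\R$ is certified by the same cuts
 \EndIf
\EndWhile
\State Close each bracket by nested dichotomic search
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:upper}
Given $s\in\R^d$ and a convex function $f$ stored as a nested PLQ matrix of width $n$, the value $f^*(s)$ can be computed in $O(\Phi(n))$ time.
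\end{proposition}

\begin{proof}
We call Algorithm~\ref{a:batch} on the root job. It is correct because it only uses the three operations above. Let $E_k$ be the time of a call at level $k$.

Suppose $k=d-2$. The point $c$ is a convex combination of midpoints, so it lies in $\pi_{m}(\dom f)$ and can be located. Each iteration takes $O(\log n)$ time. Let $U$ be the intersection of the cuts found for $\{c\}\times\R$. The convex set $\pi_m(U)$ does not contain $c$, so the midpoints in it carry at most a fraction $1-1/d$ of the weight. Every other active bracket is shrunk and loses at least half of its weight. The total weight is thus multiplied by at most $1-1/(2d)$. It is an integer that starts below $r^{d-2}n$, so there are $O(\log n)$ iterations. Closing costs $O(r^{d-2}\log n)$. Hence $E_{d-2}=O(\log^2n)$.

For $k<d-2$, each iteration reduces $u-l$ to at most $\lceil(u-l)/r\rceil$. With $\Lambda=\log n/\log\log n$ we obtain
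\[
E_k=O\big(\Lambda\,(E_{k+1}+r^{k+1})+r^k\log^{d-k-1}n\big).
\]
The last term is $O(\log^{d-k-1/2}n)$. Induction gives $E_k=O(\Lambda^{d-2-k}\log^2n)$, and so $E_0=O(\Phi(n))$.
\end{proof}

\section{Hiding the minimum}\label{s:low}

We now build a random matrix whose minimum value is hard to find. The minimizer lies in a chain of nested cubes, chosen in rounds of $h$ random signs. One array has room to conceal about $L\approx\log n/h$ rounds. Since each of its rows owns a new array, the first $m$ levels together conceal about $L^m$ rounds. The last level makes each sign cost about $\log n$ probes.

Throughout the section $n$ is large and $h=2\lceil(d+1)\log\log n\rceil$.

\paragraph{Templates.}
Let $\Gamma=4^{-h}\mathbb Z\cap[-1,1]$. For $1\le k\le d$, let $\mathcal A_k$ consist of the constants $0$ and $1$ and of the affine functions
\[
(u_k,\dots,u_d)\mapsto 4^{-i}\big(\pm2(u_j-\gamma)-4^{-i}\big),\qquad 0\le i\le h,\quad k\le j\le d,\quad\gamma\in\Gamma .
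\]
Let $H_k$ consist of the hyperplanes on which two distinct members of $\mathcal A_k$ agree, and of the hyperplanes $u_j=\gamma$ with $j\ge k$ and $\gamma\in\Gamma$. Put $R=(|H_1|+2d)^{2^d}$, so that $\log R=\Theta(h)$.

By Fact~\ref{f:proj}, we may fix a nested partition $\Pi_k$ of $[-1,1]^{d-k+1}$ whose leaves respect $H_k$ and whose arrays have $R$ rows. We number its levels $k,\dots,d$, like its variables. Nothing so far is random.

\paragraph{The function.}
Let $L$ be the largest integer with $L^mR^L\le\sqrt n$, so that $L=\Theta(\log n/\log\log n)$. Put $T=L^m-1$ and $S=Th$. The \emph{steps} $1,\dots,S$ are grouped into \emph{rounds} $1,\dots,T$ of $h$ consecutive steps.

Round $t$ acts on the coordinate $\sigma(t)=m-e\in\{1,\dots,m\}$, where $L^e$ is the largest power of $L$ dividing $t$. Among $L$ consecutive multiples of $L^e$, one is a multiple of $L^{e+1}$. Therefore
\begin{equation}\label{e:ruler}
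\text{an interval of rounds on which $\sigma\ge k$ contains at most $L-1$ rounds with $\sigma=k$.}
\end{equation}

Choose signs $a_1,\dots,a_S\in\{-1,1\}$ and a bit $b\in\{0,1\}$, independently and uniformly. Let $c_0=0$, and let $c_i=c_{i-1}+a_i4^{-i}e_{\sigma(t)}$ for step $i$ in round $t$. With $\lambda=16^{-S}$, define
\[
C_i=c_i+4^{-i}[-1,1]^d,\qquad g_i(x)=4^{-i}\big(2\|x-c_i\|_\infty-4^{-i}\big),\qquad
g=\max\{b\lambda,g_0,\dots,g_S\}.
\]
We restrict the convex function $g$ to the box $D=[-1,1]^m\times[-2,2]$. Note that the two candidates for $C_i$ lie on opposite sides of the hyperplane through $c_{i-1}$ normal to $e_{\sigma(t)}$.

\begin{lemma}\label{l:local}
The cubes $C_i$ are nested, and $g_j\le0$ on $C_i$ for $j<i$. Outside $\inte C_i$ we have $g_i\ge\lambda$, and $g_i\ge g_j$ for $j>i$. Moreover, $\min g=g(c_S)=b\lambda$.
\end{lemma}

\begin{proof}
The first and last claims follow from $C_{j+1}\subset\{g_j\le0\}\subset C_j$. If $\rho=\|x-c_i\|_\infty\ge4^{-i}$, then $g_i(x)\ge4^{-i}\rho\ge\lambda$. For $j>i$ we have $\|x-c_j\|_\infty\le2\rho$, so $g_j(x)\le4^{1-j}\rho\le g_i(x)$.
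\end{proof}

For $0\le t\le T$, write $Q_t=C_{th}=I_t^1\times\dots\times I_t^d$, and set $I_{T+1}^k=\emptyset$. The interval $I_t^k$ depends only on the rounds up to $t$ that act on coordinate $k$.

For $1\le t\le T+1$, let $\Pi_{t,k}$ be the copy of $\Pi_k$ scaled and translated onto $I_{t-1}^k\times\dots\times I_{t-1}^d$. Its rows of level $j$ depend only on $I_{t-1}^k,\dots,I_{t-1}^j$. For $t\le T$, the endpoints of $I_t^k$ are walls of its top array, by the choice of $\Gamma$.

\paragraph{The matrix.}
We build a matrix $M$ for $g$ from the root down. During the construction, rows carry labels $(\tau,\nu)$, which are not stored. Here $\tau\le T+1$ is the \emph{rank} and $\nu$ is a node of some $\Pi_{\tau,j}$. Splitting preserves labels. The root has rank $T+1$, and its $\nu$ is the root of $\Pi_{T+1,1}$.

Take a node of level $k-1$ with label $(\tau,\nu)$. Among the rounds $t<\tau$ with $\sigma(t)=k$, call the last $L-1$ \emph{guarded} (all of them, if there are fewer). We define arrays $A_\tau,\dots,A_1$ such that $A_t$ spans $I_{t-1}^k$.

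The array $A_\tau$ consists of the $R$ children $\nu'$ of $\nu$, with labels $(\tau,\nu')$. For $t<\tau$, we start from the $R$ rows $\nu'$ of the top array of $\Pi_{t,k}$, with labels $(t,\nu')$, and form $A_t$ as follows.
\begin{itemize}
\item If $t$ is not guarded, replace the rows inside $I_t^k$ by $A_{t+1}$. Then split the first row so that $|A_t|=|A_{t+1}|+R$.
\item If $t$ is guarded, first split each of the $R$ rows into $|A_{t+1}|$ rows. Then replace the rows inside $I_t^k$ by $A_{t+1}$, splitting the first row of $A_{t+1}$ so that it fills exactly the vacated positions. Thus $|A_t|=R|A_{t+1}|$, and \emph{no other row changes position}.
\end{itemize}
The lengths $|A_t|$ depend only on $k$, $\tau$ and $t$, and $|A_1|\le(T+1)R^L\le\sqrt n$. For $k\le m$, the array of the node is $A_1$, with its first row split so that there are exactly $n$ rows.

A node of level $m$ is called a \emph{column}. For $k=d$ no round is guarded, so $|A_1|\le L^mR$. Put $V=L^mR+2$ and $N=\lfloor n/V\rfloor$, so that $\log N=\Theta(\log n)$. Each column address receives its own uniform \emph{offset} $\omega\in\{1,\dots,N\}$, independent of everything else. The array of the column has $N$ blocks of $V$ rows.
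\begin{itemize}
\item A block $j<\omega$ is the interval $[-2+\frac{j-1}N,-2+\frac jN]$, split into $V$ rows.
\item The \emph{central} block $j=\omega$ consists of the row $[-2+\frac{\omega-1}N,-1]$, the array $A_1$, and the row $[1,1+\frac\omega N]$. Its first row is split so that it has $V$ rows.
\item A block $j>\omega$ is the interval $[1+\frac{j-1}N,1+\frac jN]$, split into $V$ rows.
\end{itemize}

\begin{lemma}\label{l:valid}
This is a nested partition of $D$, and $g$ is affine on each leaf. If a row of level $k$ has label $(\tau,\nu)$ with $\nu$ in $\Pi_{\tau,j}$, then every point of its cell satisfies
\begin{equation}\label{e:inv}
x_l\in I_\tau^l\ \ (l<j),\qquad x_j\notin\inte I_\tau^j,\qquad (x_j,\dots,x_k)\in B_\nu .
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{e:inv} by induction on $k$; it is clear for $k=1$. A row of $A_\tau$ inherits it from its parent. A row of rank $t<\tau$ has $j=k$, and the parent's property gives $x_l\in I_{\tau-1}^l\subset I_t^l$ for $l<k$. The last condition of \eqref{e:inv} shows that walls copied from a template remain strictly ordered. So we have a nested partition.

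On the leaves outside $A_1$ we have $|x_d|\ge1$, so $g=g_0=2|x_d|-1$ by Lemma~\ref{l:local}. Now take a leaf with label $(\tau,\nu)$. If $\tau=T+1$, then $j=1$, the cell lies in $Q_T$, and $g=\max\{b\lambda,g_S\}$ on it. If $\tau\le T$, the cell lies in $Q_{\tau-1}\setminus\inte Q_\tau$, so $g$ is the maximum of the terms
\[
4^{-i}\big(2|x_l-c_{i,l}|-4^{-i}\big),\qquad(\tau-1)h\le i\le\tau h,\quad1\le l\le d .
\]
The terms with $l<j$ can be dropped. Indeed, by \eqref{e:inv} they are nonpositive for $i<\tau h$, and for $i=\tau h$ they are at most the positive term with $l=j$.

In both cases, in the coordinates of the template $\Pi_j$, the function $16^{(\tau-1)h}g$ is a maximum of members of $\mathcal A_j$. It is affine on the leaf because the leaves of $\Pi_j$ respect $H_j$.
\end{proof}

Each leaf of $M$ stores the corresponding affine function. The next lemma says that the walls reveal nothing about future signs unless a whole round is guessed.

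\begin{lemma}\label{l:predict}
Fix a round $t\le T$, the signs of all earlier rounds, and a column address $(i_1,\dots,i_m)$. For $k\le m$, let $t_k$ be the first round $\ge t$ acting on coordinate $k$, or $T+1$ if there is none. The fixed data determine a \emph{predicted path} of $m$ rows, ending in a cell $B$, and a string $\xi_k\in\{-1,1\}^h$ for each $k$ with $t_k\le T$, such that the following hold.
\begin{enumerate}[(i)]
\item Suppose that the signs of round $t_k$ differ from $\xi_k$ for each such $k$. Then the address leads along the predicted path, $\inte B$ misses $\pi_m(Q_t)$, and the walls of the central block are determined by the fixed data and the offset.
\item If $\inte B$ meets $\pi_m(Q_{t-1})$, then, whatever the remaining signs are, $B$ lies on one side of each hyperplane $x_{\sigma(t)}=c_{i,\sigma(t)}$ with $(t-1)h\le i<th$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an object \emph{known} if the fixed data determine it. The interval $I_{t'}^k$ is known for $t'<t_k$, and $I_{t'}^d$ is always known. We predict the rows and their labels by induction, so that the row of level $k$ has rank at most $\min(t_1,\dots,t_k)$. Let $\tau$ be the rank predicted at level $k-1$.

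If $t_k\ge\tau$, the intervals $I_{t'}^l$ with $t'<\tau$ and $l\le k$ are known. So the whole array is known, and its ranks are at most $\tau$. We take $\xi_k$ arbitrarily.

Suppose $t_k<\tau$. No round in $[t,\tau)$ acts on a coordinate smaller than $k$, so $t_k$ is guarded by \eqref{e:ruler}. The array is obtained from $A_{t_k}$, whose length is known, by known insertions and splittings. Hence $i_k$ designates either a known row of rank less than $t_k$, or a known part of the row at a known position of $A_{t_k}$. In the first case $\xi_k$ is arbitrary.

In the second case, that position held a known interval $J$ of rank $t_k$ before the replacement. The $2^h$ candidates for $I_{t_k}^k$ have disjoint interiors, so at most one of them contains $J$. Let $\xi_k$ be its string of signs, or any string if there is none. For every other string, $J$ stays in place, and we predict accordingly. This completes the induction.

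Since $t_{\sigma(t)}=t$, the predicted column has rank $\tau\le t$. The walls of its array $A_1$ depend only on $Q_{\tau-1}$ and on the intervals $I^d_{t'}$, so they are known. By \eqref{e:inv}, $\inte B$ misses $\pi_m(Q_\tau)\supset\pi_m(Q_t)$ whenever the prediction holds. This proves (i).

If $\tau<t$, then $Q_\tau$ is known, and $\inte B$ misses $\pi_m(Q_{t-1})$ for the same reason. So in (ii) we have $\tau=t$. Ranks never increase along a path, so the rank already equals $t$ at level $\sigma(t)$. The label of the column therefore lies in $\Pi_{t,j}$ for some $j\le\sigma(t)$. Claim (ii) follows because $H_j$ contains all the hyperplanes $u_{\sigma(t)}=\gamma$ with $\gamma\in\Gamma$.
\end{proof}

\begin{proposition}\label{p:lower}
There is an integer $q=\Theta(\Phi(n))$ such that any randomized algorithm making at most $q$ probes to $M$ finds $b$ with probability at most $1/2+o(1)$.
\end{proposition}

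\begin{proof}
Call a step \emph{early} if it is in the first half of its round. There are $Z=S/2$ early steps. Take
\[
q=\lfloor Z\log N/8\rfloor=\Theta(L^mh\log n)=\Theta(\Phi(n)).
\]
By averaging, we may assume that the algorithm is deterministic. All array lengths are fixed, so we may also assume that each probe names a leaf. It thus consists of a column address, a block number $j$, and a row of that block.

We run the algorithm against a simulator that knows the offsets, never uses $b$, and uncovers the signs in order. Let $a_1,\dots,a_i$ be the signs uncovered so far, and let $t$ be the round of step $i+1$. Between probes, that step is always early.

To answer a probe, the simulator takes the path and the cell $B$ predicted by Lemma~\ref{l:predict}, and compares $j$ with the offset $\omega$. If $j\ne\omega$, the outcome of the comparison determines the walls and the polynomial of the leaf. If $j=\omega$ for the first time at this column address, we call the probe a \emph{hit}, and the simulator does the following.
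\begin{enumerate}[(a)]
\item While step $i+1$ is early and $\inte B$ meets $\pi_m(C_i)$, it uncovers $a_{i+1}$ and increments $i$.
\item If all early signs of round $t$ are now uncovered, it uncovers the rest of that round. If moreover $t=T$, it aborts the run with output $0$.
\end{enumerate}
Whenever $j=\omega$ and the run continues, the simulator returns the predicted walls and the polynomial that equals $\max\{g_0,\dots,g_i\}$ on the leaf, or $0$ if there is none.

Say that a prediction \emph{fails} if the signs of some round $t_k$ equal $\xi_k$. Suppose that no prediction fails. After a hit, $\inte B$ misses $\pi_m(C_i)$, by (a) or by Lemma~\ref{l:predict}(i), and this remains true as $i$ grows. By Lemma~\ref{l:local}, $g=\max\{g_0,\dots,g_i\}$ over $B$ from then on. So the simulated run equals the true run unless a prediction fails or the simulator aborts. The simulated output is independent of $b$. It remains to bound three probabilities in the simulated run.

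\emph{Some prediction fails.} Given the offsets and the run so far, the signs not yet uncovered are independent and uniform. Each round $t_k$ has at least $h/2$ of them. The probability is therefore at most $qm2^{-h/2}=O(1/\log n)$.

\emph{There are at least $Z/4$ hits.} Fix the signs. The run is then determined by the outcomes $<$, $=$, $>$ of the comparisons, so there are at most $3^q$ possible runs. A run with at least $Z/4$ hits prescribes at least that many independent offsets. The probability is therefore at most $3^qN^{-Z/4}\le(3/4)^q$.

\emph{The simulator aborts after fewer than $Z/4$ hits.} Consider a sign uncovered in (a). By Lemma~\ref{l:predict}(ii), $B$ lies on one side of $x_{\sigma(t)}=c_{i,\sigma(t)}$. Call the sign \emph{unlucky} if it puts $C_{i+1}$ on the other side. This has conditional probability $1/2$ and ends the loop, so each hit uncovers at most one unlucky sign. The indicators of unlucky signs form a sequence of independent fair bits, which we complete with fresh bits if the run ends early. An abort requires all $Z$ early signs to be uncovered in (a). By Hoeffding's inequality, fewer than $Z/4$ of $Z$ fair bits equal one with probability at most $e^{-Z/8}$.

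All three bounds tend to zero.
\end{proof}

\section{Extension to matrices with few repeated pieces}\label{s:ext}

The function $g$ has far fewer pieces than $M$ has leaves, so one could suspect that Proposition~\ref{p:lower} only penalizes wasteful storage. We rule this out by adding a small bump to every leaf.

\begin{lemma}\label{l:bump}
There is an integer $\kappa=\kappa(d)$ with the following property. Each matrix $M$ of Section~\ref{s:low} can be turned into a nested PLQ matrix $M'$ of a strongly convex function $f$ with domain $D$, so that
\begin{enumerate}[(i)]
\item $0\le f-g\le\lambda/4$ on $D$;
\item the arrays of $M'$ are $\kappa$ times as long as those of $M$, and a probe to $M'$ can be answered with one probe to $M$, by a rule that does not depend on $M$;
\item no polynomial is stored in more than $\kappa^d$ leaves of $M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Simplices.} Working from the root down, we replace each row by $d$ rows whose cells are simplices. Suppose the new parent cell is a simplex with vertices $y_1,\dots,y_k\in\R^{k-1}$, in lexicographic order, and the row has walls $w\le w'$. Let $w^{(j)}$ be the affine function equal to $w'$ at $y_1,\dots,y_j$ and to $w$ at the other vertices. Then $w^{(j)}-w^{(j-1)}$ is a nonnegative multiple of the $j$th barycentric coordinate. When it is nonzero, these two walls enclose a simplex whose vertices project onto $y_1,\dots,y_k$. We drop repeated walls and split the first row to obtain exactly $d$ such simplices. Each inherits the old subtree.

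\emph{Bumps.} For $\mu\in\R^{d+1}$, let
\[
\beta(\mu)=\operatorname{area}\{(y,z)\in\R^2:\ y\ge0,\ z\ge0,\ y+jz\le\mu_j\text{ for }j=1,\dots,d+1\}.
\]
This is a quadratic simplex spline~\cite{dB76}. It is positive when all $\mu_j>0$, and zero otherwise. Its partial derivative in $\mu_j$ is a constant times the length of the side on the line $y+jz=\mu_j$. No two bounding lines are parallel, so that length is a continuous piecewise linear function of $\mu$. Thus $\beta$ is a continuously differentiable PLQ function with Lipschitz gradient. For each leaf simplex $\Delta$, let $\beta_\Delta(x)$ be $\beta$ evaluated at the barycentric coordinates of $x$ with respect to $\Delta$.

\emph{Refinement.} Let $G_d$ be a finite set of hyperplanes, written in barycentric coordinates, that contains the facet hyperplanes and the boundaries of the pieces of $\beta_\Delta$. In barycentric coordinates, the projection of a simplex onto its parent depends only on the map between their vertices, and there are finitely many such maps. Let $G_{k-1}$ consist of the facet hyperplanes and of the sets $G_k'$ obtained from all these maps. The sets $G_d,\dots,G_1$ depend only on $d$.

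Again from the root down, we cut each row of level $k$ along the copy of $G_k$ attached to its simplex. By Fact~\ref{f:proj}, the result is a nested partition. After splitting, each row is replaced by the same constant number $\kappa'$ of rows. Put $\kappa=d\kappa'$.

\emph{The function.} On $D$, define
\[
f(x)=g(x)+\eta\|x\|_2^2+\sum_\Delta\theta_\Delta\beta_\Delta(x),
\]
where $\theta_\Delta>0$ depends only on the address of $\Delta$. For a given $n$ there are finitely many matrices $M$. So we can choose $\eta>0$, and then the vector $\theta$, so small that for all of them (i) holds and the gradient of the sum is $\eta$-Lipschitz. Then $f$ is strongly convex. Everything along a path of $M'$ is computed from one path of $M$, which gives (ii).

A leaf inside $\Delta$ stores a polynomial $\ell+\eta\|x\|_2^2+\theta_\Delta\psi$, where $\ell$ and $\psi\ne0$ do not depend on $\theta$. If two leaves in different simplices store the same polynomial, then $\theta$ lies in one of finitely many hyperplanes. We choose $\theta$ outside them. Each simplex contains $(\kappa')^d$ leaves, so (iii) follows.
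\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Fix $d\ge2$ and $\epsilon>0$. For convex functions on $\R^d$ given as nested PLQ matrices of width $n$, with no preprocessing, deciding whether $s\in\partial_\epsilon f(\xb)$ and computing $f^*(s)$ both have worst-case complexity
\[
\Theta\left(\frac{(\log n)^d}{(\log\log n)^{d-2}}\right).
\]
The upper bound is deterministic. The lower bound holds for the number of probes of any randomized algorithm that is correct with probability at least $2/3$. It holds for $s=0$ and $\xb=-e_1$, and for strongly convex functions on a fixed box with $\Omega(n^d)$ distinct polynomials, each stored in $O(1)$ leaves.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{p:upper} and \eqref{e:member}.

For the lower bound, apply Section~\ref{s:low} with $\lfloor n/\kappa\rfloor$ in place of $n$, and then Lemma~\ref{l:bump}. The matrix $M'$ has width $n$ and $\Omega(n^d)$ leaves. By Lemma~\ref{l:local}, $g(\xb)=1$ and $\min g=b\lambda$. So $f(\xb)-\min f$ is within $\lambda/4$ of $1-b\lambda$. With $\epsilon_0=1-\lambda/2$ we obtain
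\[
0\in\partial_{\epsilon_0}f(\xb)\iff b=1\iff f^*(0)\le-\lambda .
\]
Multiplying $f$ by the known constant $\epsilon/\epsilon_0$ replaces $\epsilon_0$ by $\epsilon$. By Lemma~\ref{l:bump}(ii), an algorithm for either problem finds $b$ with the same number of probes to $M$. Proposition~\ref{p:lower} concludes the proof.
\end{proof}

The algorithm of~\cite{KL18} returns the endpoints of the interval $\partial_\epsilon f(\xb)$. In two variables, a single endpoint of a coordinate projection is already hard to find.

\begin{corollary}
For $d=2$, in the setting of Theorem~\ref{t:main}, deciding whether $\sup\{s_1:s\in\partial_\epsilon f(\xb)\}\ge0$ requires $\Omega(\log^2n)$ probes.
\end{corollary}

\begin{proof}
Use the same instances, before rescaling. If $b=1$, then $0\in\partial_{\epsilon_0}f(\xb)$. Suppose $b=0$. All rounds act on the first coordinate, so $c_S=\xb+\rho e_1$ with $0<\rho<2$. Every $\epsilon_0$-subgradient then satisfies $\rho s_1\le f(c_S)-f(\xb)+\epsilon_0\le-\lambda/4$.
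\end{proof}

Piecewise-defined functions are also commonly stored as binary search trees, with an affine test at each inner node and a formula at each leaf~\cite{TJB03}. The lower bound carries over to that format.

\begin{corollary}
Fix $d\ge2$ and $\epsilon>0$. For a convex PLQ function on a known box in $\R^d$, given only as such a tree of height $H$, testing an $\epsilon$-subgradient with success probability $2/3$ requires reading $\Omega(H^d/(\log H)^{d-2})$ nodes in the worst case.
\end{corollary}

\begin{proof}
Take $n=2^{\lfloor H/d\rfloor}$ and replace each array of $M'$ by a balanced search tree on its inner walls. The height is at most $H$, and reading a node takes one probe.
\end{proof}

\section{Conclusion and future work}\label{s:conc}

In one variable, the array that stores a convex PLQ function serves equally well for its conjugate. For nested arrays in $d\ge2$ variables this fails, and Theorem~\ref{t:main} gives the exact order of the loss. The second variable costs a factor $\log n$, and each further variable costs a factor $\log n/\log\log n$.

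The result is asymptotic, and Algorithm~\ref{a:batch} has not been implemented. The lower bound does not apply to algorithms that may first read the whole matrix, and it says nothing about computing the entire graph of $\partial_\epsilon f$. For $d\ge3$ the hard functions have features smaller than any fixed power of $1/n$, so the complexity for coefficients of $O(\log n)$ bits remains to be determined. The same is true for rectangular grids, where all the arrays of a level coincide.

\end{document}
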